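# Half-Optimal Posted Prices for Crowdsourcing a Balanced Binary Question

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a crowdsourcing requester gains by running an auction instead of posting prices. She faces a binary question with a uniform prior and maximizes her expected reward minus her payments. Workers have known accuracies that do not depend on the true answer, and they err independently. Their private costs are drawn independently from known distributions. We give a randomized mechanism that makes personalized take-it-or-leave-it offers in any fixed arrival order and reads no answer until hiring is over. We prove that it obtains half of the utility of the optimal auction, even if the auction may read each answer before deciding whom to hire next. The factor 1/2 is tight. Finally, we show that no constant factor is possible when accuracies depend on the true answer or when the prior is biased.

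**Keywords:** Posted price · Auction · Crowdsourcing system · Prophet inequality

## 1 Introduction

On a crowdsourcing platform, a requester buys several noisy answers to a question and aggregates them. Most platforms let her post a reward, which each worker accepts or declines. An auction is an alternative: she collects asking prices from everyone and then chooses a committee.

Liu, Shen and Shen [14] characterize the optimal auction for a binary question. It selects the committee that maximizes the expected reward minus the ironed virtual costs. They observe that accuracy is not submodular, and they show that committees of size at most $k$ retain a $1/\lceil n/k\rceil$ fraction of the optimal utility. They also give an exact polynomial algorithm for a constant number of skill levels.

This leaves open how much the auction is needed. An auction sees all costs before it commits, while a posted price must be offered to one worker at a time. A requester who can wait has a second advantage, since she can hire another worker only when the answers so far are inconclusive. Both advantages could be large. Utility is a difference of two terms, so a small relative loss in reward can erase all of it. Workers can also be complements: a second worker of the same accuracy adds nothing, but a third one does.

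In this paper, we show that the two advantages together are worth at most a factor of 2 in the model of [14]. That model has a uniform prior, independent errors, and known accuracies that are the same in both states. Our result holds for all accuracies, all independent cost distributions and every fixed arrival order, and the factor is tight. The prices depend on the worker, so the result does not concern a single uniform price.

Our mechanism hires at most one *leader* among the most accurate candidates and, independently, a *crowd* among the others. Its prices come from a one-dimensional convex minimization that never evaluates the accuracy of a committee. The main step is an inequality between a crowd and the same crowd with a leader added.

State-dependent accuracies are proposed as future work in [14]. We show that they change the answer: posted prices may then obtain only an $O(\log\log n/\log n)$ fraction of the optimal utility.

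### 1.1 Related Works

Our paper is related to prophet inequalities. Krengel and Sucheston [12] prove the factor 1/2 for choosing a single prize, and [4,11] connect such inequalities to posted prices. When all workers are perfect, our theorem reduces to this classical setting. We borrow the ex ante relaxation and the rule for selecting one leader from Alaei [1]; see also [7] on online contention resolution. The factor 1/2 is also known for selling items to XOS buyers [6]. There the agents' values add up, whereas here a single buyer values the agents jointly.

Another line of work studies procurement with a submodular value function. Balkanski and Hartline [3] approximate the optimal value under a budget by posted prices. Deng et al. [5] consider value minus cost and give online posted prices that secure half of the optimal set's value minus its *whole* cost. This bound can be negative when the optimum is positive. We halve both terms, for a value function that is not submodular. We know of no earlier constant guarantee for posted prices in the model of [14].

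In sequential testing, which goes back to Wald [19], the gain from adaptivity has been studied asymptotically for sources that can be sampled repeatedly [13,16]. Our workers are strategic, each answers once, and our bound is not asymptotic. We use the optimal voting weights of Nitzan and Paroush [17].

Three further ideas come from earlier work. The summation identity in Lemma 3 is the one behind Stein's zero-bias method [9]. The Fourier formula in Lemma 6 is modeled on Haagerup's proof of the Khintchine inequality [10]. Theorem 3 embeds the disjoint-groups example of Babaioff, Immorlica and Kleinberg [2].

## 2 Model

A requester (she) must guess a state $\theta\in\{-1,+1\}$ that is uniformly distributed. She receives $R$ for a correct guess and $-R$ for a wrong one. We normalize $R=1$ until Section 5.

Let $N=\{1,\dots,n\}$ be the set of workers. If worker $i$ is hired, he gives one answer, which is correct with probability $a_i\in(1/2,1]$ in both states. The accuracies are known, and the answers are independent given $\theta$. We call $\delta_i=2a_i-1$ the *advantage* of worker $i$.

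Let $A(C)$ be the accuracy of the best guess from the answers of a committee $C$. The expected reward is $v(C)=2A(C)-1$. The function $v$ is monotone, since answers can be ignored.

Worker $i$ has a private cost $c_i\ge0$ drawn from a known, arbitrary distribution $F_i$. The costs are independent of one another, of the state and of the answers. A worker's utility is his payment, less his cost if he is hired. The requester's utility is her expected reward less her expected payments.

**Definition 1 (Adaptive Auction).** *The workers report their costs. The requester then hires workers one at a time, using the reports, the answers received so far and private coins. Payments may depend on all of these and on $\theta$.*

*Let $X_i(c)$ and $P_i(c)$ be the hiring probability and expected payment of worker $i$ when he reports $c$ and the others are truthful. We require, for all $c,c'\ge0$,*
$$P_i(c)-cX_i(c)\ \ge\ \max\{0,\ P_i(c')-cX_i(c')\}.$$

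Denote by $\mathrm{OPT}$ the supremum of the requester's utility over adaptive auctions. These include all truthful and individually rational hiring policies of [14].

**Definition 2 (Posted-Price Mechanism).** *The workers arrive in an arbitrary order that is fixed beforehand and need not be known to the requester. She may offer the arriving worker one price, which he accepts if it is at least his cost. She cannot return to an earlier worker. The mechanism is* blind *if its offers do not depend on any answer.*

Posted-price mechanisms are dominant-strategy truthful and ex post individually rational.

For $\delta_i<1$, define the voting weight
$$w_i=\operatorname{artanh}\delta_i=\tfrac12\ln\frac{a_i}{1-a_i}.$$
Let $z$ be the sum of the answers received so far, each multiplied by its weight. By Bayes' rule, the posterior mean of $\theta$ is $\tanh z$, and the best guess earns $|\tanh z|$. A further answer of weight $w$ moves $z$ to $z\pm w$ with probability
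$$\frac{\cosh(z\pm w)}{2\cosh z\cosh w}.\tag{1}$$
We write $u_+=\max\{u,0\}$.

## 3 Problem Analysis

In this section, we bound the utility of adaptive auctions and present our mechanism. We first define the potential function used in both steps.

**Definition 3 (Potential and Score).** *Let $H(m)=1-\sqrt{1-m^2}$. For $\tau\in(0,1]$, put*
$$\kappa=\frac{1-\tau^2}{2\tau},\qquad \beta=\frac{2\tau}{1+\tau^2},\qquad 
W_\tau(m)=\begin{cases}\tau+\kappa H(m),&|m|\le\beta,\\ |m|,&\beta\le|m|\le1.\end{cases}$$
*Let $W_0(m)=|m|$. The* score *of a worker with advantage $\delta$ is $g_\tau(\delta)=W_\tau(\delta)-\tau$.*

Write $D\in[0,1]$ as $D=2t/(1+t^2)$ with $t\in[0,1]$. If $D=\tanh z$, then $t=\tanh(z/2)$. We have $H(D)=tD$, and $D\le\beta$ if and only if $t\le\tau$. Direct substitution gives
$$\tau+\kappa H(D)=D+\frac{(\tau-t)^2}{\tau(1+t^2)},\qquad 
W_\tau(D)=D+\frac{(\tau-t)_+^2}{\tau(1+t^2)}.\tag{2}$$
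Hence $W_\tau(m)\ge|m|$ and $0\le g_\tau(\delta)\le\kappa H(\delta)$. Moreover, $W_\tau(m)$ is jointly continuous and is convex in $\tau$.

For $x\in[0,1]^n$, define
$$B(x)=\min_{\tau\in[0,1]}\Big\{\tau+\sum_{i\in N}x_i\,g_\tau(\delta_i)\Big\}.$$

**Lemma 1.** *If an adaptive auction hires each worker $i$ with probability $x_i$, then its expected reward is at most $B(x)$.*

*Proof.* After conditioning on the reports and the coins, the hiring rule is one of finitely many decision trees. By continuity, we may therefore assume that all $\delta_i<1$ and that $\tau=\tanh(b/2)$ with $0<b<\infty$. Then $\beta=\tanh b$ and $\kappa=1/\sinh b$. Integrating separately for $|z|\le b$ and $|z|\ge b$ shows that
$$\cosh z\cdot W_\tau(\tanh z)=\frac1{2\sinh b}\int_{-b}^b|\sinh(z-u)|\,du .$$
We also have
$$\frac{|\sinh(s+w)|+|\sinh(s-w)|}{2\cosh w}-|\sinh s|=\frac{\sinh\big((w-|s|)_+\big)}{\cosh w}.$$
By (1), hiring worker $i$ at position $z$ increases the expectation of $W_\tau(\tanh z)$ by
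$$\frac1{2\sinh b\,\cosh z\,\cosh w_i}\int_{-b}^b\sinh\big((w_i-|z-u|)_+\big)\,du .$$
The integrand is nonincreasing in $|z-u|$, so the integral is largest at $z=0$. The same is true of $1/\cosh z$. At $z=0$, the increase equals $W_\tau(\delta_i)-W_\tau(0)=g_\tau(\delta_i)$.

The potential starts at $\tau$ and always dominates the reward $|\tanh z|$. Summing the increases over the hired workers completes the proof. □

We next account for payments. Define
$$M_i(g)=\max_{\pi\in[0,1]}(g-\pi)F_i(\pi),\qquad g\in[0,1].$$
The following is the standard optimality of a posted price for a single agent [15,18]. We include a proof for completeness.

**Lemma 2.** *If an adaptive auction hires worker $i$ with probability $x_i$ and pays him $p_i$ in expectation, then $gx_i-p_i\le M_i(g)$ for all $g\in[0,1]$.*

*Proof.* The constraints in Definition 1 imply that $X_i$ is nonincreasing and that $P_i(c)\ge cX_i(c)+\int_c^\infty X_i(s)\,ds$. For $u\in(0,1)$, let $\pi_u=\sup\{c:X_i(c)>u\}$, with $\sup\emptyset=0$. Then
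$$P_i(c)\ge\int_0^1\pi_u\mathbf 1\{X_i(c)>u\}\,du.$$
Taking expectations gives $gx_i-p_i\le\int_0^1(g-\pi_u)_+F_i(\pi_u)\,du\le M_i(g)$. □

Let $K_i$ be the convex hull of $\{(x,\pi x):\pi\in[0,1],\ 0\le x\le F_i(\pi)\}$. This set is compact because $F_i$ is upper semicontinuous. Each $(x_i,p_i)\in K_i$ is realized by a *random offer*, that is, a lottery over prices and making no offer. It hires worker $i$ with probability $x_i$ and has expected payment $p_i$.

The expression $\tau+\sum_i(x_ig_\tau(\delta_i)-p_i)$ is convex in $\tau$ and affine in $(x,p)$. Lemmas 1 and 2 and the minimax theorem therefore give
$$\mathrm{OPT}\ \le\ \min_{\tau\in[0,1]}\Big\{\tau+\sum_iM_i\big(g_\tau(\delta_i)\big)\Big\}
\ =\ \max_{(x_i,p_i)\in K_i}\Big\{B(x)-\sum_ip_i\Big\}.\tag{3}$$

We can now present the mechanism.

**Mechanism 1 (Leader and Crowd).**

1. *Choose $(x,p)$ attaining the maximum in (3). Discard the workers with $x_i=0$.*
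2. *Rank the workers by decreasing accuracy, breaking ties arbitrarily. Set*
$$x_i'=\min\Big\{x_i,\ \Big(1-\sum_{k\text{ ranked above }i}x_k\Big)_+\Big\},\qquad y_i=\frac{x_i-x_i'}{2-x_i'}.$$
3. *When worker $i$ arrives, set $\ell_i=0$ if a leader has been hired. Otherwise set*
$$\ell_i=\frac{x_i'}{2-\sum_{k\text{ arrived before }i}x_k'}.$$
4. *Give him the role of leader with probability $\ell_i/x_i$, the role of crowd member with probability $(1-\ell_i)y_i/x_i$, and no role otherwise. If he has a role, make the random offer realizing $(x_i,p_i)$, and hire him in that role if he accepts.*
5. *After the last arrival, take the weighted vote of all hired workers.*

Since $\sum_ix_i'\le1$, we have $\ell_i\le x_i'$. We also have $y_i\le x_i-x_i'$, so Step 4 is well defined. Note that $y_i\le1/2$.

**Remark.** Let $\tau^*$ minimize the one-dimensional convex function in (3). Step 1 randomizes only among offers that are optimal for buying from worker $i$ alone at value $g_{\tau^*}(\delta_i)$. For a smooth distribution, an interior optimal price $\pi_i$ solves $\varphi_i(\pi_i)=g_{\tau^*}(\delta_i)$, where $\varphi_i=c+F_i/F_i'$ is the virtual cost. Thus a strong worker is valued at $\delta_i-\tau^*$, and a weak worker is valued in proportion to $H(\delta_i)$.

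**Theorem 1.** *In the model of Section 2, Mechanism 1 is a blind posted-price mechanism whose utility is at least $\mathrm{OPT}/2$ for every arrival order.*

The proof rests on the following result, which we prove in Section 4.

**Theorem 2.** *For any $(x_i,p_i)\in K_i$ and any arrival order, Steps 2–5 hire worker $i$ with probability exactly $x_i/2$ and obtain expected reward at least $B(x)/2$.*

*Proof of Theorem 1.* By Theorem 2, each remaining worker receives a role with probability $1/2$. His role is independent of his cost and of his random offer, so his expected payment is $p_i/2$. The utility is at least $\frac12(B(x)-\sum_ip_i)$, and (3) completes the proof. □

When the costs are known, each realization of Mechanism 1 is a committee chosen without reading any answer. Averaging gives the following consequence.

**Corollary 1.** *In the model of Section 2 with known costs, some fixed committee obtains at least half of the utility of the best adaptive hiring strategy.*

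### 3.1 Simple Case for $n=2$

The classical example for prophet inequalities shows that Theorem 1 cannot be improved.

**Observation 1.** *No posted-price mechanism, blind or not, guarantees a fraction larger than $1/2$ for every arrival order. This holds even against auctions that read no answer while hiring.*

*Proof.* Let $a_1=a_2=1$ and $c_1=1-\epsilon$. Let $c_2=0$ with probability $\epsilon$ and $c_2=1$ otherwise. An auction can offer $0$ to worker 2 and, if he declines, offer $1-\epsilon$ to worker 1. Its utility is $2\epsilon-\epsilon^2$.

Suppose that worker 1 arrives first. A posted-price mechanism earns at most $\epsilon$ if it hires him, and at most $\epsilon$ if it does not. The ratio tends to $1/2$ as $\epsilon\to0$. □

## 4 Accuracy of a Leader and a Crowd

In this section, we prove Theorem 2. We assume $\delta_i<1$ for all $i$ and remove this assumption at the end.

A *crowd* is a random committee $C$ that contains each worker $i$ independently with probability $y_i$. Until Lemma 6, we assume that some $y_i$ is positive. Write $H_i=H(\delta_i)=1-1/\cosh w_i$.

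Let $\nu_i$ be the measure with mass $1-y_i$ at $0$ and mass $y_i/(2\cosh w_i)$ at each of $\pm w_i$. Let $\nu$ be the convolution of all the $\nu_i$. Given $\theta$, the crowd's weighted vote has law $e^{\theta s}\nu(ds)$. Its unconditional law is therefore $\cosh s\,\nu(ds)$, and in particular $\int\cosh s\,d\nu=1$. Define
$$\mu=\mathbb E\,v(C)=\int|\sinh s|\,d\nu,\qquad \rho=\int d\nu=\prod_i(1-y_iH_i),\qquad \eta=\sum_iy_iH_i,$$
$$\alpha=1-\rho,\qquad \xi=\frac{\alpha}{2\rho},\qquad \tau=\frac{\alpha}{\mu}.$$
Since $\cosh s-1<|\sinh s|$ for $s\ne0$, we have $0<\tau<1$. We will also use
$$\eta\le-\ln\rho\le\tfrac12(\rho^{-1}-\rho)=(1+\xi)\alpha.\tag{10}$$

Let $\Psi(D)$ be the expected reward of the crowd together with one additional independent worker of advantage $D=\tanh z$, where $z\ge0$. By (1),
$$\Psi(D)=\int\max\{|\sinh s|,\,D\cosh s\}\,d\nu
=D+\frac1{\cosh z}\int_{|s|>z}\sinh(|s|-z)\,d\nu.\tag{11}$$
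In particular, $\max\{\mu,D\}\le\Psi(D)\le\mu+D$.

The first lemma limits the tail of the crowd's vote.

**Lemma 3 (Tail of the Vote).** *If $z\ge w_i$ whenever $y_i>0$, then*
$$J:=\int_{|s|>z}(\cosh s-1)\tanh\frac{|s|-z}2\,d\nu\ \le\ \eta\mu .$$

*Proof.* For $u>0$, let
$$\gamma(u)=\frac{\cosh u-1}{u}=\int_0^1\sinh(ru)\,dr.$$
Let $f$ be the odd function that vanishes on $[0,z]$ and equals $\int_z^s\gamma(u)\,du$ for $s\ge z$.

The ratio $\gamma(u)/\sinh u=\tanh(u/2)/u$ is decreasing. Hence, for $s>z$,
$$f(s)\ge\gamma(s)\frac{\cosh s-\cosh z}{\sinh s}\ge\gamma(s)\frac{\cosh s-\cosh z}{\sinh s+\sinh z}=\gamma(s)\tanh\frac{s-z}2 .$$
It follows that $J\le\int sf(s)\,d\nu$.

For $s\ge0$ and $0<w\le z$, we have
$$f(s+w)-f(s-w)\le\int_{|s-w|}^{s+w}\gamma(u)\,du
=2\int_0^1\frac{\sinh(rs)\sinh(rw)}r\,dr\le2\gamma(w)\sinh s .$$
When $s<w$, the first inequality uses that $f$ vanishes on $[-z,z]$. The left side is even in $s$, so the bound holds for all $s$ with $|\sinh s|$ on the right.

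Let $\nu_{-i}$ be the convolution without $\nu_i$. Writing the factor $s$ as the sum of the workers' contributions gives
$$\int sf(s)\,d\nu=\sum_i\frac{y_iw_i}{2\cosh w_i}\int\big[f(s+w_i)-f(s-w_i)\big]d\nu_{-i}
\le\sum_iy_iH_i\int|\sinh s|\,d\nu_{-i}.$$
The last integral is $\mathbb E\,v(C\setminus\{i\})\le\mu$. □

This lets us compare $\Psi$ with the potential of Section 3.

**Lemma 4.** *If $D\in[0,1)$ satisfies $D\ge\delta_i$ whenever $y_i>0$, then*
$$W_\tau(D)-D\le(1+\xi)\big(\Psi(D)-D\big).$$

*Proof.* Let $D=\tanh z$ and $t=\tanh(z/2)$. Consider
$$Y(s)=2\sinh\frac{|s|}2\sinh\frac{|s|-z}2=\cosh\Big(|s|-\frac z2\Big)-\cosh\frac z2 .$$
Its integral is $\int Y\,d\nu=(\alpha-\mu t)\cosh(z/2)$. It is nonpositive for $|s|\le z$. For $|s|>z$, it satisfies
$$Y(s)^2=\sinh(|s|-z)\cdot(\cosh s-1)\tanh\frac{|s|-z}2 .$$
The Cauchy–Schwarz inequality, (11) and Lemma 3 give
$$(\alpha-\mu t)_+^2\cosh^2\frac z2\le\cosh z\cdot\big(\Psi(D)-D\big)\cdot\eta\mu .$$
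Since $\cosh z=(1+t^2)\cosh^2(z/2)$ and $\alpha=\mu\tau$, Eq. (2) turns this into
$$W_\tau(D)-D\le\frac\eta\alpha\big(\Psi(D)-D\big).$$
We conclude by (10). □

The factor $1+\xi$ would spoil the constant $1/2$. We pay for it with slack in the crowd's total score. Define
$$\varepsilon=\mu\big((1+\xi)\tau^2-\xi\big)=\xi\big(2\tau-(1+\tau^2)\mu\big).$$
The two expressions agree because $(1+2\xi)\mu\tau=2\xi$.

By the Cauchy–Schwarz inequality,
$$\mu^2\le\int(\cosh s-1)\,d\nu\int(\cosh s+1)\,d\nu=2\alpha-\alpha^2,$$
so the second expression shows that $\varepsilon\ge0$. By (10) and the first expression,
$$2\sum_iy_ig_\tau(\delta_i)\le2\kappa\eta\le(1+\xi)(1-\tau^2)\mu=\mu-\varepsilon.\tag{12}$$

**Lemma 5.** *Let $D\in[0,1)$ and $\max\{\mu,D\}\le Q\le\mu+D$. If $V\le W_\tau(D)$ and $V-D\le(1+\xi)(Q-D)$, then $V\le Q+\varepsilon$.*

*Proof.* Put $X=V-Q$, so that $X\le\xi(Q-D)\le\xi\mu$. We may assume $X>0$. If $\tau^2\ge2\xi/(1+\xi)$, the first expression for $\varepsilon$ gives $\varepsilon\ge\xi\mu\ge X$.

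Otherwise $\tau^2\le2\xi$. Since $W_\tau(D)>Q\ge D$, we have $D<\beta$. On $[0,\beta]$, the convex function $W_\tau$ lies below its chord, so
$$2(Q+X)\le2W_\tau(D)\le2\tau+(1-\tau^2)D.$$
Rearranging and using $Q\ge\mu$ gives
$$(1-\tau^2)(Q-D)+2X\le2\tau-(1+\tau^2)\mu=\varepsilon/\xi .$$
Multiplying by $\xi$ and using $\xi(Q-D)\ge X$ yields $(1-\tau^2+2\xi)X\le\varepsilon$. Hence $X\le\varepsilon$. □

We now reach the main inequality. The leader may himself be a potential member of the crowd, and he can answer only once. Most of the proof deals with this case.

**Lemma 6 (Leader and Crowd Inequality).** *Suppose that all $y_i\le1/2$. There is a $\tau\in[0,1]$ such that every worker $j$ with $\delta_j\ge\max\{\delta_i:y_i>0\}$ satisfies*
$$\mathbb E\,v(C)+\mathbb E\,v(C\cup\{j\})\ \ge\ \tau+(1-y_j)g_\tau(\delta_j)+2\sum_iy_ig_\tau(\delta_i).$$

*Proof.* If all $y_i=0$, take $\tau=0$. Otherwise take $\tau=\alpha/\mu$. Abbreviate
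$$y=y_j,\qquad\Delta=\delta_j,\qquad g=g_\tau(\Delta),\qquad P=\mathbb E\,v(C\cup\{j\}).$$
By (12), it suffices to show that
$$W_\tau(\Delta)-yg\le P+\varepsilon.\tag{13}$$
Lemmas 4 and 5 give
$$W_\tau(\Delta)\le\Psi(\Delta)+\varepsilon.\tag{14}$$
If $y=0$, then $P=\Psi(\Delta)$ and (13) follows. If $\Delta\ge\beta$, then $W_\tau(\Delta)=\Delta\le P$ and (13) again follows. So assume $y>0$ and $\Delta<\beta$.

We use the subscript $0$ for the crowd without $j$. This crowd is not identically empty, since otherwise $\tau=H_j/\Delta$ and $\beta=\Delta$. We have
$$P=\Psi_0(\Delta),\qquad \mu=(1-y)\mu_0+yP,\qquad \alpha=\alpha_0+yH_j(1-\alpha_0).\tag{15}$$

*Case 1: $\tau\le(1+\xi)\mu$.* Lemma 5 with $D=0$, $Q=\mu$ and $V=\tau$ gives $\tau\le\mu+\varepsilon$.

Let $P_2$ be the expected reward of the crowd without $j$ together with two independent workers of advantage $\Delta$. We claim that $\mu_0+P_2\le2P$.

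Let $T$ be a standard Cauchy variable, so that $e^{-|s|}=\mathbb E\cos(Ts)$. Put $\chi_i=\cos(Tw_i)/\cosh w_i$. Then
$$1-\mu_0=\int e^{-|s|}\,d\nu_{-j}=\mathbb E\prod_{i\ne j}(1-y_i+y_i\chi_i).$$
The same formula with an extra factor $\chi_j$ gives $1-P$, and with an extra factor $\chi_j^2$ it gives $1-P_2$. Therefore
$$2P-\mu_0-P_2=\mathbb E\Big[(1-\chi_j)^2\prod_{i\ne j}(1-y_i+y_i\chi_i)\Big]\ge0,$$
because all $y_i\le1/2$. This proves the claim.

Since $\Psi(\Delta)=(1-y)P+yP_2$, we obtain
$$(1-y)\Psi(\Delta)+y\mu=P-y(1-y)(2P-\mu_0-P_2)\le P.$$
By (14) and $\tau\le\mu+\varepsilon$, the left side is at least $(1-y)W_\tau(\Delta)+y\tau-\varepsilon$. This equals $W_\tau(\Delta)-yg-\varepsilon$, which proves (13).

*Case 2: $\tau>(1+\xi)\mu$.* Define
$$\sigma=\frac{H_j(1+\tau^2)}{2\tau^2},\qquad h=\frac{H_j}\tau,\qquad \lambda=\tau-\tau_0,\qquad d=(1-\sigma)\lambda .$$
Since $\Delta<\beta$, we have $g=\kappa H_j$ and
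$$H_j\le\sigma<1,\qquad g=(\sigma-H_j)\tau,\qquad h=g+\sigma\tau\le\Delta .$$
The derivative of $W_\tau(\Delta)$ with respect to $\tau$ is $1-\sigma$. Convexity in $\tau$ gives $W_{\tau_0}(\Delta)\ge W_\tau(\Delta)-d$. Apply Lemma 4 to the crowd without $j$ and use $\xi_0\le\xi$. This gives
$$\tau+g-d\le W_{\tau_0}(\Delta)\le\Delta+(1+\xi)(P-\Delta).\tag{16}$$

Suppose that $d\le yg$. We have $\max\{\mu,\Delta\}\le P\le\mu+\Delta$, so Lemma 5 applies with $D=\Delta$, $Q=P$ and $V=W_\tau(\Delta)-yg$. It gives (13).

It remains to rule out $d>yg$. Assume this inequality, and put
$$\Gamma=y(1-\sigma)\tau,\qquad \Gamma'=(1-yH_j)\tau_0-(1-y)\tau,\qquad Z=\sigma\lambda+\frac{d-yg}{1-y}>0.$$
Note that
$$\tau_0+Z=\tau+\frac{y(d-g)}{1-y}>\tau-yg\ge(1-\sigma)\tau.\tag{17}$$

Substituting $\alpha=\tau\mu$ and $\alpha_0=\tau_0\mu_0$ in (15) gives $\mu_0\Gamma'=y\tau(P-h)$. By (16) and $h\le\Delta$,
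$$(1+\xi)(P-h)\ge\tau+g-d-h=(1-\sigma)\tau_0.$$
Hence
$$(1+\xi)\mu_0\cdot\Gamma'\ge\Gamma\tau_0>0.\tag{18}$$

We bound both factors on the left of (18). By (15), (16) and the assumption of Case 2,
$$(1+\xi)\mu_0=\frac{(1+\xi)(\mu-yP)}{1-y}\le\frac{\tau-y(\tau+g-d)}{1-y}=\tau_0+Z.$$
Since $\lambda>0$ and $H_j\le\sigma$,
$$\Gamma'=\Gamma+yg-(1-yH_j)\lambda\le\Gamma+yg-(1-y\sigma)\lambda=\Gamma-(1-y)Z.$$
So (18) implies $(\tau_0+Z)(\Gamma-(1-y)Z)\ge\Gamma\tau_0$, which simplifies to $\Gamma\ge(1-y)(\tau_0+Z)$. By (17) and $y\le1/2$, the right side is strictly larger than $\Gamma$. This is a contradiction. □

With this lemma, we can prove Theorem 2.

*Proof of Theorem 2.* Given the past, worker $i$ is hired as leader with probability $\ell_i$ and as a crowd member with probability $(1-\ell_i)y_i$. By induction on the arrivals, no leader has been hired before $i$ with probability $1-\frac12\sum_{k\text{ before }i}x_k'$. Hence $i$ becomes the leader with probability $x_i'/2$.

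We may generate the crowd by an independent coin of bias $y_i$ for each worker, ignoring the leader's own coin. The committee is then the union of the leader, if any, and a crowd $C$ that is independent of the leader's identity. In particular, worker $i$ is hired with probability
$$\frac{x_i'}2+\Big(1-\frac{x_i'}2\Big)y_i=\frac{x_i}2 .$$

If $\sum_ix_i\le1$, the crowd is empty. The expected reward is $\frac12\sum_ix_i\delta_i$, which is at least $B(x)/2$ by taking $\tau=0$.

Otherwise $\sum_jx_j'=1$, and there is no leader with probability $1/2$. By Step 2, every $j$ with $x_j'>0$ is at least as accurate as every $i$ with $y_i>0$. Lemma 6 shows that twice the expected reward is
$$\begin{aligned}
\sum_jx_j'\big[\mathbb E\,v(C)+\mathbb E\,v(C\cup\{j\})\big]
&\ge\tau+\sum_i\big[x_i'(1-y_i)+2y_i\big]g_\tau(\delta_i)\\
&=\tau+\sum_ix_ig_\tau(\delta_i)\ \ge\ B(x).
\end{aligned}$$

Finally, suppose that some $\delta_i=1$. Multiply all advantages by $1-\epsilon$, keeping $x$ and the ranking fixed. The law of the committee does not change, and both $v$ and $B(x)$ are continuous in the advantages. Letting $\epsilon\to0$ completes the proof. □

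## 5 Limits of Posted Prices without Symmetry

Theorem 1 uses two symmetries: each worker is equally accurate in both states, and the two states are equally likely. In this section, we show that neither can be dropped.

**Theorem 3.** *Suppose that a worker's accuracy may depend on the state, with the rest of the model unchanged. For infinitely many $n$, there is an instance and an arrival order on which every posted-price mechanism, blind or not, obtains an $O(\log\log n/\log n)$ fraction of the utility of an auction that reads no answer while hiring.*

*Proof.* Fix $k\ge2$ and take $k^k$ groups of $k$ workers, so that $n=k^{k+1}$. For group $r$, define
$$d_1=1,\qquad\epsilon_r=\frac1{4k^2d_r},\qquad d_{r+1}=k\sum_{q\le r}\frac{d_q}{\epsilon_q}.$$
A worker in group $r$ has cost $2d_r-1$ with probability $1/k$, in which case we call him *cheap*. Otherwise his cost is $2d_r$.

Under a reference law $\mathbb P_0$, the answers are independent, and a worker $i$ in group $r$ answers "yes" with probability $\epsilon_r$. Let $Y_i=d_r(1/\epsilon_r-1)$ if he answers "yes", and let $Y_i=-d_r$ otherwise. Then
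$$\mathbb E_0Y_i=0,\qquad \mathbb E_0|Y_i|\le2d_r,\qquad |Y_i|\le d_r/\epsilon_r.$$
In state $\theta$, multiply the probability of each of his answers by $1+\theta\lambda Y_i$, where $\lambda>0$ is small. Set $R=1/\lambda$.

For any decision tree, the best expected reward is
$$\frac1{2\lambda}\,\mathbb E_0\Big|\prod_{i\text{ hired}}(1+\lambda Y_i)-\prod_{i\text{ hired}}(1-\lambda Y_i)\Big|
=\mathbb E_0\Big|\sum_{i\text{ hired}}Y_i\Big|+O(\lambda).$$
The expected cost of the hired workers also differs by $O(\lambda)$ from its value under $\mathbb P_0$. There are finitely many trees, so it suffices to compare utilities in the limit $\lambda\to0$.

Consider the auction that hires the first group $r$ in which every member reports at most $2d_r-1$, and pays each member that amount. It is truthful. An entirely cheap group exists with probability at least $1-1/e$. The sum of the $Y_i$ over a group has mean zero and is negative only if nobody answers "yes". Hiring the group therefore yields utility
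$$2kd_r(1-\epsilon_r)^k-k(2d_r-1)\ge k-\tfrac12 .$$

Now let the groups arrive in decreasing order of $r$. Suppose that a posted-price mechanism makes its first hire in group $r$. Let $S$ be the sum of the $Y_i$ over its hires in that group. Every possible value of $S$ satisfies $|S|\ge d_r$, and $d_r$ bounds the total of $|Y_i|$ over all later groups. Later hires cannot reverse the sign of the sum, so they add nothing to its expected absolute value.

Each hire in group $r$ adds at most $2d_r$ to the expected reward. The utility is therefore at most the expected number of cheap workers hired in that group. This number is at most $1+(k-1)/k<2$, because the costs of the later members are independent of the first hire. The ratio is $O(1/k)=O(\log\log n/\log n)$. □

With a biased prior, two workers already suffice.

**Observation 2.** *Suppose that the prior need not be uniform, and measure utility relative to guessing without help. Then posted prices guarantee no positive fraction of the optimal auction's utility for every arrival order.*

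*Proof.* Let $\Pr[\theta=1]=a_1=a_2=2/3$ and $R=27/4$. One answer cannot improve the guess. Two answers increase its accuracy by $2/27$, which is worth $1$. Let $c_1=1/2$, and let $c_2$ be $0$ or $3$ with equal probability. An auction that hires both workers when $c_2=0$ earns $1/4$.

Suppose that worker 1 arrives first. Even after his answer is seen, the second answer is worth at most $9/4$, so paying $3$ for it is never profitable. Hiring worker 1 thus costs $1/2$ and returns at most $1/2$ in expectation. Skipping him returns nothing. □

## 6 Conclusion

In this paper, we compare posted prices with auctions for hiring workers to answer a binary question. Under a uniform prior, independent errors, known state-independent accuracies and independent costs, blind posted prices obtain half of the utility of the best adaptive auction in every fixed arrival order. The factor is tight. No constant factor survives state-dependent accuracies or a biased prior.

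Our lower bounds use an unfavorable arrival order, and it would be interesting to find the best factor when the requester chooses the order. The best constant in Corollary 1 also remains open, as does the case of questions with more than two possible answers.

## References

1. Alaei, S.: Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. SIAM J. Comput. **43**(2), 930–972 (2014)
2. Babaioff, M., Immorlica, N., Kleinberg, R.: Matroids, secretary problems, and online mechanisms. In: SODA (2007)
3. Balkanski, E., Hartline, J.D.: Bayesian budget feasibility with posted pricing. In: WWW (2016). arXiv:1506.04198
4. Chawla, S., Hartline, J.D., Malec, D.L., Sivan, B.: Multi-parameter mechanism design and sequential posted pricing. In: STOC (2010)
5. Deng, Y., Karbasi, A., Mirrokni, V., Paes Leme, R., Velegkas, G., Zuo, S.: Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513 (2024)
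6. Feldman, M., Gravin, N., Lucier, B.: Combinatorial auctions via posted prices. In: SODA (2015)
7. Feldman, M., Svensson, O., Zenklusen, R.: Online contention resolution schemes. In: SODA (2016)

<!-- -->

9. Goldstein, L., Reinert, G.: Stein's method and the zero bias transformation with application to simple random sampling. Ann. Appl. Probab. **7**(4), 935–952 (1997)
10. Haagerup, U.: The best constants in the Khintchine inequality. Studia Math. **70**(3), 231–283 (1981)
11. Hajiaghayi, M.T., Kleinberg, R., Sandholm, T.: Automated online mechanism design and prophet inequalities. In: AAAI (2007)
12. Krengel, U., Sucheston, L.: On semiamarts, amarts, and processes with finite value. In: Probability on Banach Spaces, pp. 197–266. Dekker (1978)
13. Li, G., Liang, A., Liu, M., Lei, M., Jasin, S., Yang, F., Baxi, P.: Sequential sampling for binary classification: two LLMs are (almost) all you need. arXiv:2604.01086 (2026)
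14. Liu, H., Shen, W., Shen, Y.: Optimal hiring strategy in auction-based crowdsourcing systems. In: IJTCS-FAW 2025. LNCS, vol. 15828, pp. 343–355. Springer (2025)
15. Myerson, R.B.: Optimal auction design. Math. Oper. Res. **6**(1), 58–73 (1981)
16. Naghshvar, M., Javidi, T.: Sequentiality and adaptivity gains in active hypothesis testing. arXiv:1211.2291 (2012)
17. Nitzan, S., Paroush, J.: Optimal decision rules in uncertain dichotomous choice situations. Int. Econ. Rev. **23**(2), 289–297 (1982)
18. Riley, J., Zeckhauser, R.: Optimal selling strategies: when to haggle, when to hold firm. Q. J. Econ. **98**(2), 267–289 (1983)
19. Wald, A.: Sequential tests of statistical hypotheses. Ann. Math. Stat. **16**(2), 117–186 (1945)
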